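# A Short Proof of a Corrected Kantorovich-type Theorem for Newton-like Methods under the Aubin Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regmi, Argyros, George and Warden stated a semi-local convergence theorem for Newton-like methods applied to generalized equations in Banach spaces. We give a short proof of a corrected form of it, with the same majorizing sequence, radius and error estimates. The proof works on the graph of the linearized operator and uses no fixed point or perturbation theorem. Counterexamples show that the printed hypotheses need two corrections. One inequality must involve the derivative. Also, either the Aubin property must hold in inclusion form, which is automatic in finite dimensions, or the bound on the first step must be strict.

*Key words and phrases.* Generalized equation; Newton-like method; Aubin property; majorizing sequence; semi-local convergence.

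## 1. Introduction

Throughout, $B_1$ and $B_2$ are Banach spaces, $D\subset B_1$ is open and convex, $F:D\to B_2$ is continuous, and $G:B_1\rightrightarrows B_2$ has nonempty closed graph. The problem is to solve the generalized equation

$$F(x)+G(x)\ni 0. \tag{1.1}$$

Its theory goes back to Robinson [15], and its solution by Newton's method to Josephy [11]. Given bounded linear operators $L(x):B_1\to B_2$, the Newton-like method (NLM) is

$$F(x_n)+L(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni 0,\qquad n=0,1,2,\dots \tag{1.2}$$

It includes Newton's method ($L=F'$), the modified Newton method ($L\equiv F'(x_0)$) and, when $B_1=B_2$, the Picard method ($L\equiv I$).

Kantorovich-type theorems for (1.1) under the Aubin property or metric regularity appear in [1, 5, 6, 12]. Our subject is the unified theorem of Regmi, Argyros, George and Warden [14, Theorem 3.1]; a closely related analysis is given in [2]. The usual proofs obtain each iterate from a perturbation theorem for metric regularity or from the set-valued contraction principle [7, 8]. The proof in [14] takes the second route. At every step it forms an auxiliary set-valued operator, checks that the arguments stay in the region where the Aubin property holds, and verifies the hypotheses of the contraction principle.

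We instead attach to each $x_n$ a point $p_n$ on the graph of one fixed operator. The scalar sequence designed to majorize $\{x_n\}$ turns out to majorize $\{p_n\}$ too. The whole construction is therefore a walk of known length on this graph, and a single summation of the scalar recurrence shows that the walk cannot leave the Aubin region. What remains is one mean value estimate and a geometric series.

The ingredients are classical. The correction process inside each step is that of Lyusternik and Graves [13, 9], in the form used for coincidence points by Arutyunov [3]. Zubelevich [17] combines that process with a scalar majorant, in a single-valued setting analogous to the case of constant $L$. The weighted maximum metric on a graph is standard in regularity theory [10], and graph points are used for other Newton-type methods in [4, 16]. The step we have not seen elsewhere is the summation that confines the walk.

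The statement printed in [14] is false as it stands, so we prove it with two corrections.

- A misprint in condition $(A_5)$ leaves $F'$ unrelated to $L$. We assume only a consequence of the bounds that the proof in [14] actually uses.
- In infinite dimensions, the distances in the Aubin property need not be attained, and the asserted ball may then contain no solution. We assume either the inclusion form of that property or a strict bound on the first step.

As in the proof in [14], "well defined" means that the iterates can be chosen. Also, an iterate that already equals the limit may lie on the boundary of the ball.

Section 2 fixes the notation. Section 3 contains the theorem, its proof and the counterexamples. Section 4 concludes.

## 2. Mathematical Background

We write $S(x,r)$ and $S[x,r]$ for open and closed balls. For $Q:B_1\rightrightarrows B_2$, put

$$\operatorname{gph}Q=\{(u,v):v\in Q(u)\},\qquad Q^{-1}(v)=\{u:v\in Q(u)\}.$$

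The distance from $u$ to a set $C$ is $d(u,C)$, with $d(u,\emptyset)=+\infty$.

**Definition 2.1.** Let $0\in Q(\bar x)$. The operator $Q^{-1}$ has the *Aubin property* at $(0,\bar x)$, with modulus $\lambda$ and parameters $\alpha,\beta>0$, if

$$d(u,Q^{-1}(v'))\le\lambda\|v'-v\|\quad\text{for all } v,v'\in S[0,\beta] \text{ and } u\in Q^{-1}(v)\cap S[\bar x,\alpha]. \tag{2.1}$$

The property holds in *inclusion form* if, for all such $u,v,v'$, some $u'\in Q^{-1}(v')$ satisfies $\|u'-u\|\le\lambda\|v'-v\|$.

Condition (2.1) is the excess inequality of [14, Definition 2.1]. It implies the inclusion form whenever the distances are attained. For $Q$ with closed graph, this happens if $B_1$ is finite-dimensional, or if $B_1$ is reflexive and $Q^{-1}$ has convex values. The inclusion form also holds if (2.1) is valid with some modulus smaller than $\lambda$.

**Definition 2.2.** A real sequence $\{t_n\}$ *majorizes* a sequence $\{z_n\}$ in a Banach space if $\|z_{n+1}-z_n\|\le t_{n+1}-t_n$ for all $n$.

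If moreover $t_n\to t<\infty$, then $\{z_n\}$ is Cauchy, and its limit $z$ satisfies $\|z-z_n\|\le t-t_n$.

We also use the mean value inequality: if $g:[0,1]\to B_2$ is differentiable and $\|g'\|\le m$ with $m$ continuous, then $\|g(1)-g(0)\|\le\int_0^1m(\theta)\,d\theta$.

## 3. Convergence

Fix $x_0\in D$ and $\lambda>0$, and let $T=[0,\infty)$. Conditions $(A_1)$–$(A_8)$ are those of [14], apart from the second inequality in $(A_5)$.

**$(A_1)$** The function $w_0:T\to T$ is continuous and nondecreasing, and $w_0(t)=1$ has a least positive root $\rho_0$. Put $T_0=[0,\rho_0)$ and $D_0=D\cap S(x_0,\rho_0)$.

**$(A_2)$** The functions $w:T_0\to T$ and $w_1:T\to T$ are continuous and nondecreasing. Starting from $s_0=0$ and $s_1\in T_0$, the sequence $\{s_n\}$ is defined by

$$(1-q_n)\,d_n=c_{n-1}\,d_{n-1},\qquad n\ge1, \tag{3.1}$$

where

$$d_n=s_{n+1}-s_n,\qquad q_n=w_0(s_n),\qquad c_n=\int_0^1w(\theta d_n)\,d\theta+w_0(s_n)+w_1(s_n).$$

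**$(A_3)$** For some $\rho\in T_0$ and all $n$, we have $q_n<1$ and $s_n\le\rho$. Thus $\{s_n\}$ is nondecreasing and has a limit $s\le\rho$.

**$(A_4)$** A bounded linear operator $M$ satisfies $\lambda\|L(x)-M\|\le w_0(\|x-x_0\|)$ for $x\in D$.

**$(A_5)$** The operator $F$ is Fréchet differentiable on $D_0$. For $x,y\in D_0$ with $\|x-y\|\in T_0$,

$$\lambda\|F'(x)-F'(y)\|\le w(\|x-y\|),\qquad \lambda\|F'(x)-L(x)\|\le (w_0+w_1)(\|x-x_0\|).$$

**$(A_6)$** A point $x_1$ satisfies (1.2) for $n=0$, and $\|x_1-x_0\|\le s_1$. With

$$P(x)=F(x_0)+M(x-x_0),\qquad Q=P+G,$$

the operator $Q^{-1}$ has the Aubin property at $(0,x_1)$ with modulus $\lambda$ and parameters $\alpha,\beta$.

**$(A_7)$** We have $s_1<\rho$, $\;2\rho-s_1<\alpha$, $\;w_0(\rho)<1$ and

$$\int_0^\rho w_0(t)\,dt+\bar c\,\rho\le\lambda\beta,\qquad\text{where }\ \bar c=\int_0^1w(\theta\rho)\,d\theta+w_0(\rho)+w_1(\rho).$$

**$(A_8)$** $S[x_0,s]\subset D$.

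**$(A_9)$** Either (i) the Aubin property in $(A_6)$ holds in inclusion form, or (ii) $\|x_1-x_0\|<s_1$.

In [14], the second inequality of $(A_5)$ is printed as $\lambda\|L(x)-M\|\le w_1(\|x-x_0\|)$. The proof there also needs a bound on $F'-M$, and the natural correction is

$$\lambda\|F'(x)-M\|\le w_1(\|x-x_0\|). \tag{3.2}$$

Our inequality follows from (3.2) and $(A_4)$.

**THEOREM 3.1.** *Under $(A_1)$–$(A_9)$, the points $x_0,x_1$ extend to a sequence $\{x_n\}\subset S[x_0,s]$ that satisfies (1.2) and converges to a solution $x^*\in S[x_0,s]$ of (1.1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n,\qquad \|x^*-x_n\|\le s-s_n. \tag{3.3}$$

*Every iterate different from $x^*$ lies in the open ball $S(x_0,s)$. In case (ii), every iterate does.*

**Proof.** Give $B_1\times B_2$ the norm $\|(u,v)\|=\max\{\|u\|,\lambda\|v\|\}$. The set $\Gamma=\operatorname{gph}Q$ is closed, because $\operatorname{gph}G$ is closed and $P$ is continuous. Once $x_n\in D$ is known, put

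$$h_n(x)=P(x)-F(x_n)-L(x_n)(x-x_n).$$

Then (1.2) says exactly that

$$p_{n+1}:=(x_{n+1},h_n(x_{n+1}))\in\Gamma .$$

To treat both cases of $(A_9)$ together, for $a,b\ge0$ let $a\preceq b$ mean "$a\le b$" in case (i), and "$a<b$ or $a=0$" in case (ii). In both cases the relation implies $a\le b$. It is preserved by decreasing $a$, by multiplying both sides by a nonnegative number, and by summing convergent series. By hypothesis, $\|x_1-x_0\|\preceq d_0$.

*Step 1: the ball $S[p_1,s-s_1]$ lies in the Aubin region.* Write (3.1) as $d_n=q_nd_n+c_{n-1}d_{n-1}$, sum over $n\ge1$, and add $q_0d_0$. This gives

$$q_0d_0+(s-s_1)=\sum_{n\ge0}q_nd_n+\sum_{n\ge0}c_nd_n\le\int_0^\rho w_0(t)\,dt+\bar c\,\rho\le\lambda\beta,$$

since the first sum is a lower Riemann sum for $w_0$, and $c_n\le\bar c$. The second coordinate of $p_1$ is $(M-L(x_0))(x_1-x_0)$, whose norm is at most $q_0d_0/\lambda$. Also $s-s_1<\alpha$. Hence

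$$S[p_1,s-s_1]\subset S[x_1,\alpha]\times S[0,\beta].$$

The Aubin property now gives the following rule.

> $(\ast)$ If $z=(u,v)\in\Gamma$, $\ \|z-p_1\|+r\le s-s_1$ and $\lambda\|v'-v\|\preceq r$, then some $z'=(u',v')\in\Gamma$ satisfies $\|z'-z\|\preceq r$.

Indeed, both $(u,v)$ and $(u,v')$ lie in the ball. In case (i), apply the inclusion form. In case (ii), take $u'=u$ if $v'=v$; otherwise (2.1) gives $d(u,Q^{-1}(v'))<r$.

*Step 2: the iterates can be chosen so that*

$$\|p_{n+1}-p_n\|\preceq d_n,\qquad n\ge1. \tag{3.4}$$

Suppose that $p_1,\dots,p_n\in\Gamma$ have been chosen, and that (3.4) holds for the indices below $n$. Then

$$\|p_n-p_1\|\le s_n-s_1,\qquad \|x_n-x_{n-1}\|\preceq d_{n-1},\qquad \|x_j-x_0\|\le s_j\quad(j\le n).$$

In particular, the segment $[x_{n-1},x_n]$ lies in $D_0$. The mean value inequality, $(A_5)$ and (3.1) give

$$\begin{aligned}\lambda\|h_n(x_n)-h_{n-1}(x_n)\|&=\lambda\|F(x_n)-F(x_{n-1})-L(x_{n-1})(x_n-x_{n-1})\|\\&\le c_{n-1}\|x_n-x_{n-1}\|\preceq(1-q_n)d_n.\end{aligned} \tag{3.5}$$

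Put $r_0=(1-q_n)d_n$ and $r_{k+1}=q_nr_k$, so that $\sum_k r_k=d_n$. Starting from $z_0=p_n$, we construct points $z_k=(u_k,v_k)\in\Gamma$ with

$$\|z_k-p_n\|\le\sum_{j<k}r_j,\qquad \lambda\|h_n(u_k)-v_k\|\preceq r_k. \tag{3.6}$$

For $k=0$ this is (3.5). Given $z_k$, we have $\|z_k-p_1\|+r_k\le s_n-s_1+d_n\le s-s_1$. So $(\ast)$ provides $z_{k+1}\in\Gamma$ with

$$v_{k+1}=h_n(u_k),\qquad\|z_{k+1}-z_k\|\preceq r_k.$$

The linear part of $h_n$ is $M-L(x_n)$, so $(A_4)$ gives

$$\lambda\|h_n(u_{k+1})-v_{k+1}\|\le q_n\|u_{k+1}-u_k\|\preceq r_{k+1}.$$

Thus (3.6) holds for $k+1$.

The steps are summable, so $z_k$ converges to some $(u,v)\in\Gamma$ with $\|(u,v)-p_n\|\preceq d_n$. Moreover $v=\lim h_n(u_k)=h_n(u)$. The choice $x_{n+1}=u$ therefore satisfies (1.2) and (3.4).

*Step 3: the limit.* By (3.4) and $(A_6)$, the sequence $\{s_n\}$ majorizes $\{x_n\}$. Hence $x_n\to x^*\in S[x_0,s]\subset D$, and (3.3) holds. The operators $L(x_n)$ are uniformly bounded by $(A_4)$, so

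$$p_n\to(x^*,\,P(x^*)-F(x^*)).$$

This limit lies in $\Gamma$, which means that $0\in F(x^*)+G(x^*)$.

Finally, for $n\ge1$ we have $\|x_n-x_0\|\le\|x_1-x_0\|+s_n-s_1$. In case (ii), all iterates therefore lie in $S(x_0,s)$. In either case, $x_n\ne x^*$ forces $s_n<s$ by (3.3), and then $x_n\in S(x_0,s)$. $\square$

**REMARK 3.2.** The proof uses $(A_7)$ only to obtain

$$s-s_1\le\alpha,\qquad s-s_1+w_0(0)s_1\le\lambda\beta,$$

so these two weaker inequalities may replace it. The operators $L(x_n)$ may also be replaced by any bounded linear operators $L_n$ with

$$\lambda\|L_n-M\|\le w_0(s_n),\qquad \lambda\|F'(x_n)-L_n\|\le w_0(s_n)+w_1(s_n).$$

Subject to these bounds, $L_n$ may depend on earlier iterates, as in the secant and Kurchatov methods.

**REMARK 3.3 (the printed $(A_5)$ is insufficient).** Take

$$B_1=B_2=D=\mathbb R,\quad F\equiv1,\quad G\equiv\{0\},\quad L\equiv M=1,\quad \lambda=1,\quad x_0=0,\quad x_1=-1.$$

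Let $w_0(t)=t/4$, $w=w_1=0$, $s_1=3/2$, $\rho=2$, $\alpha=4$ and $\beta=2$. Then $Q(x)=\{1+x\}$, and $s_n=3/2$ for $n\ge1$. All the hypotheses printed in [14] hold, as do both alternatives of $(A_9)$. Yet (1.1) reads $1=0$.

**REMARK 3.4 ($(A_9)$ cannot be omitted).** Let $B_1=D=\mathbb R\times\ell^1$ with norm $|t|+\|z\|_1$, and let $B_2=\mathbb R$. The functional

$$\varphi(z)=\sum_{k\ge1}\Big(1-\frac1k\Big)z_k$$

has norm $1$, and $|\varphi(z)|<\|z\|_1$ for $z\neq0$. Put

$$F(t,z)=-\tfrac12\big(t+\varphi(z)\big),\qquad G(t,z)=\{\varphi(z)+\min\{t,1\}-1\}.$$

Take $L\equiv M=0$, $x_0=(0,0)$ and $x_1=(1,0)$. Then $Q=G$ and $0\in Q(x_1)$, and $x_1$ satisfies (1.2). Varying $z$ alone shows that (2.1) holds with $\lambda=1$ for all $\alpha,\beta$.

Choose

$$w_0(t)=\max\{0,t-3\},\quad w=0,\quad w_1=\tfrac12,\quad s_1=1,\quad \rho=3,\quad \alpha=6,\quad \beta=2.$$

Then $s_n=2-2^{1-n}$ and $s=2$. Conditions $(A_1)$–$(A_8)$ hold, and so do (3.2) and the printed form of $(A_5)$.

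However, (1.1) is equivalent to $\varphi(z)=1+|t-1|$. Every solution has $z\ne0$, and therefore

$$|t|+\|z\|_1>|t|+1+|t-1|\ge2.$$

So $S[x_0,s]$ contains no solution. The corresponding gap in [14] is that its Theorem 2.2 allows equality in the bound on the initial displacement. The contraction principle [8, Theorem 5E.2] requires that bound to be strict.

**REMARK 3.5 (the form of the conclusion).** In Remark 3.3, replace $F$ by $F(x)=1+x$ and take $s_1=1$. Then $(A_1)$–$(A_9)$ hold and $|x_1-x_0|=s=1$, so the exception for iterates equal to $x^*$ is needed.

Now add a second real variable on which the operators do not depend. Method (1.2) leaves that coordinate arbitrary, so convergence cannot be asserted for every sequence satisfying (1.2).

## 4. Conclusion

With $(A_5)$ corrected and $(A_9)$ added, the semi-local theorem of [14] follows from the mean value inequality and the completeness of one graph. The original majorizing sequence controls both coordinates on that graph, so the Aubin region has to be checked only once. The radius and error estimates are unchanged, and $(A_7)$ can be weakened as in Remark 3.2. Remarks 3.3 and 3.4 show that the theorem fails if either correction is dropped.
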